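# On the extremality of the Marčenko–Pastur law among spectral limits of high-dimensional populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao observed that the sample eigenvalues of a high-dimensional scale mixture do not follow the Marčenko–Pastur law. We ask which limits are possible for $n$ i.i.d. observations from an arbitrary distribution on $\mathbb R^p$, when $p/n\to c\in(0,\infty)$. With no assumption on the moments, the covariance matrix or the dependence between coordinates, we prove that the ratio of the extreme non-trivial sample eigenvalues is asymptotically at least its Gaussian value $(1+\sqrt c)^2/(1-\sqrt c)^2$. For $c<1$, the Marčenko–Pastur law is, up to scale, the only limit attaining this value. Every limit with bounded support obeys the sharp density bound $1/(\pi x\sqrt c)$ on $(0,\infty)$ and can be approximated by limits of finite normal mixtures.

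Next we consider populations that are spherical given their length, where $|x|^2/p$ has a fixed law with compact support in $(0,\infty)$. Their limits lie between the scale mixture law of Li and Yao and a compound Poisson law. The upper comparison holds for all test functions with a non-negative fourth derivative, and the lower one for a subclass containing $-\log x$ and $1/(x+\lambda)$. When $p\to\infty$ and $p/n\to0$, both comparisons hold for the whole class, and the extremes are the semicircle and normal laws.

## 1. Introduction

Let $x_1,\dots,x_n$ be a sample from a $p$-dimensional population $x$, and let
$$B_n=\frac1n\sum_{i=1}^nx_ix_i^\top .$$
Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $B_n$ and $F_n$ for their empirical spectral distribution (ESD). Suppose that $p/n\to c$. If $x$ is standard normal, the limiting spectral distribution (LSD) is the Marčenko–Pastur (MP) law. The $\min(p,n)$ non-trivial eigenvalues fill the interval $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ (Marčenko and Pastur 1967; Bai and Yin 1993). The ratio of the largest to the smallest of them tends to
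$$\kappa_c=\Big(\frac{1+\sqrt c}{1-\sqrt c}\Big)^2,\qquad \kappa_1=\infty .$$

Li and Yao (2017) studied the scale mixture $x=wz$, where $z$ has i.i.d. standardized coordinates and $w^2$ has law $G$. The coordinates of $x$ are uncorrelated, but the LSD is a different law $F^{c,G}$, whose Stieltjes transform $m$ solves
$$z=-\frac1m+\int\frac{t}{1+ctm}\,dG(t).\tag{1}$$
See also El Karoui (2009). They showed that this change of limit invalidates the usual high-dimensional corrections of John's sphericity test. In their first example $c=1/2$, and the support widens from $[0.0858,2.9142]$ to $[0.0576,4.0674]$.

This example raises three questions. Can some other kind of dependence make the spectrum narrower than in the Gaussian case? Are mixtures one cause of non-standard limits among many, or are they representative? How far can the limit move while the covariance matrix stays spherical?

Earlier work mostly seeks conditions under which a given limit holds. Bai and Zhou (2008) obtain the MP law from concentration of quadratic forms. Yaskov (2016) proves that, for isotropic vectors, this condition is necessary if the law is required of all projections of the population. Xie (2026) gives a counterpart for the laws (1). Chafaï and Tikhomirov (2018) give conditions under which the extreme eigenvalues have their Gaussian limits. Other limits are known for normal mixtures (Benaych-Georges and Couillet 2016) and for localized or heavy-tailed vectors (Benaych-Georges and Cabanal-Duvillard 2012). The distribution-free results closest to ours are those of Mourtada (2020, 2022), who bounds the traces of the inverse and of the resolvent of a whitened sample covariance matrix from below. We know of no earlier sharp constraint on the support of the LSD that holds for every population.

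We answer the three questions as follows.

(i) No population has a narrower limit than the Gaussian one, when width is measured by the ratio of the end points. For $c<1$, a limit that is as narrow must be an MP law.

(ii) Limits of finite normal mixtures are dense among all limits with bounded support.

(iii) Among populations that are spherical given their length, there is a least and a most dispersed limit, as listed in Table 1.

**Table 1.** Extreme limits under Assumption (b) of Section 3. Dispersion is measured by $\int f\,dF$ with $f^{(4)}\ge0$. The starred entry is proved for the subclass (5) of these functions.

| Regime | Least dispersed | Most dispersed |
|---|---|---|
| $p/n\to c>0$ | $F^{c,G}$ (*) | compound Poisson |
| $p\to\infty,\ p/n\to0$ | semicircle | normal |

Statement (i) plays the role of the Alon–Boppana bound for regular graphs. Its equality case parallels the rigidity of Ramanujan graphs (Abért, Glasner and Virág 2016). The proof uses two resolvents, one on each side of the spectrum, as does the barrier method of Batson, Spielman and Srivastava (2012). We show that bounded support by itself forces these resolvents to satisfy a closed system of equations. The unknown population can then be eliminated from the system.

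Section 2 states the results for arbitrary populations, and Section 3 those for spherical populations. Section 4 gives an application. All proofs are in Section 5.

## 2. Spectral limits of an arbitrary population

### 2.1. The narrowest limit

Only one assumption is made in this section.

*Assumption* (a). The vectors $x_1,\dots,x_n$ are i.i.d. in $\mathbb R^p$, their law may depend on $n$, and $p/n\to c\in(0,\infty)$.

We call a probability measure $F$ an *LSD* if $\mathrm EF_n\to F$ weakly along a subsequence. This is equivalent to convergence of $F_n$ in probability. Indeed, replacing one observation changes $pF_n(s)$ by at most one. McDiarmid's inequality, applied at the quantiles of $\mathrm EF_n$, therefore gives
$$\mathrm P\Big(\sup_s|F_n(s)-\mathrm EF_n(s)|>2\varepsilon\Big)\le\frac4\varepsilon\,e^{-2p^2\varepsilon^2/n}.\tag{2}$$
Every LSD has mass at least $(1-1/c)_+$ at the origin.

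**Theorem 1.** *Suppose that Assumption (a) holds. Let $F$ be an LSD such that $F([a,b])=\min(1,1/c)$ for some $0<a\le b<\infty$. Then*
$$b/a\ge\kappa_c .$$
*If $c<1$ and $b/a=\kappa_c$, then $F$ is a rescaled MP law with ratio $c$.*

The theorem yields a bound that is uniform over all populations and survives the removal of a small proportion of eigenvalues at each end.

**Corollary 1.** *Let $p/n\to c\in(0,\infty)$, $N=\min(p,n)$ and $1\le\kappa<\kappa_c$. There is $\gamma>0$ such that, for all large $n$ and for an i.i.d. sample from any distribution on $\mathbb R^p$,*
$$\mathrm P\big(0<\lambda_j\le\kappa\lambda_{N+1-j}\big)\le e^{-\gamma n},\qquad j=\lceil\gamma n\rceil .$$
*In particular, $\mathrm P(0<\lambda_1\le\kappa\lambda_N)\le e^{-\gamma n}$.*

Both proofs are given in Section 5.3. They do not provide an explicit value of $\gamma$.

The equality case is a converse to the Bai–Yin theorem. If $c<1$ and the two extreme eigenvalues converge in probability to $(1\pm\sqrt c)^2$, then the whole ESD converges to the MP law, whatever the population.

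### 2.2. Limits with bounded support

The MP law is also extremal locally.

**Theorem 2.** *Suppose that Assumption (a) holds and that $F$ is an LSD with bounded support. Then $F$ has a density $f$ on $(0,\infty)$, and*
$$x f(x)\le\frac1{\pi\sqrt c}.$$

The MP density attains this bound at $x=1+c$. Thus an atom away from the origin, or a peak above this level, forces the support to be unbounded.

**Theorem 3.** *Under the assumptions of Theorem 2, $F$ is a weak limit of LSDs, with the same ratio $c$, of centred normal mixtures*
$$\sum_{k=1}^K\alpha_kN(0,\Sigma_k).$$
*For each of these LSDs, $K$ is fixed, the $\alpha_k$ stay bounded away from zero, and the non-negative definite matrices $\Sigma_k$ stay bounded in operator norm as $n\to\infty$.*

The number $K$ depends on the accuracy of the approximation, but not on the dimension. The two theorems are proved in Sections 5.4 and 5.5.

Neither holds without a restriction on the support. The compound Poisson laws of the next section can have atoms away from the origin. The bound of Theorem 2, on the other hand, holds for the LSDs of these mixtures and is preserved under weak limits.

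## 3. The two extreme limits of a spherical population

We now fix the law of the length of $x$ and leave its direction free, apart from its second moments.

*Assumption* (b). The variable $w^2=|x|^2/p$ has a fixed law $G$ with compact support in $(0,\infty)$, and $\mathrm E(xx^\top\mid w)=w^2I_p$.

The second condition holds, for instance, when the law of $x$ is invariant under permutations and sign changes of the coordinates. Write $\gamma_j=\int t^j\,dG(t)$. Two examples are
$$x=wz\qquad\text{and}\qquad x=\pm w\sqrt p\,e_J .\tag{3}$$
Here $z$ is a vector of i.i.d. signs, $e_J$ is a uniformly chosen coordinate vector, and all the variables are independent.

### 3.1. Proportional dimensions

The first population in (3) has LSD $F^{c,G}$. For the second, $B_n$ is diagonal, and the LSD is the law $P^{c,G}$ of $c\sum_{i\le M}w_i^2$, where $M$ is Poisson with mean $1/c$.

Below, $f$ belongs to $C^4(0,\infty)$ and we set $f(0)=f(0+)$. Integrals may equal $+\infty$.

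**Theorem 4.** *Suppose that Assumptions (a) and (b) hold, and let $F$ be an LSD.*

1) *The first three moments of $F$, $F^{c,G}$ and $P^{c,G}$ coincide. If $f^{(4)}\ge0$, then*
$$\int f\,dF\le\int f\,dP^{c,G}.\tag{4}$$

2) *If, for some positive measure $\nu$ on $[0,\infty)$,*
$$f^{(4)}(x)=\int(x+\lambda)^{-5}\,d\nu(\lambda),\tag{5}$$
*then $\int f\,dF\ge\int f\,dF^{c,G}$.*

3) *If $F$ has bounded support, then $F=F^{c,G}$.*

The class (5) contains $-\log x$, $x\log x$ and $1/(x+\lambda)$ for $\lambda\ge0$. It also contains $\pm x^s$ for $-1\le s<4$, with the sign that makes the fourth derivative non-negative.

By part 1), John's functional $\int x^2dF/(\int x\,dF)^2-1$ equals $c\gamma_2/\gamma_1^2$ throughout the class. This is the value that Li and Yao found for scale mixtures. By part 2), their law minimizes the likelihood ratio functional $\log\int x\,dF-\int\log x\,dF$. Taking $f=\lambda/(x+\lambda)$ and $\lambda\downarrow0$ gives
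$$(1-1/c)_+\le F(\{0\})\le e^{-1/c}.$$

Part 2) is Mourtada's Jensen argument, applied conditionally on $w$. For exponential $f$, inequality (4) follows from the matrix Laplace transform method (Tropp 2012). The condition $f^{(4)}\ge0$ also appears in Heinävaara's comparison of classical and free convolution. We do not know whether part 2) holds for every such $f$.

### 3.2. Dimension small relative to the sample size

When $p/n\to0$, we can remove the restriction (5).

**Theorem 5.** *Suppose that the observations are i.i.d., that Assumption (b) holds, and that $p\to\infty$ with $p/n\to0$. Then the mean ESDs of*
$$\sqrt{n/(p\gamma_2)}\;(B_n-\gamma_1I_p)$$
*are tight. Every limit point $F$ satisfies, for all $f\in C^4(\mathbb R)$ with $f^{(4)}\ge0$,*
$$\int_{-2}^2f(x)\frac{\sqrt{4-x^2}}{2\pi}\,dx\;\le\;\int f\,dF\;\le\;\int f(x)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx .$$
*The two populations in (3) attain the two bounds.*

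The lower bound rests on an exact identity in finite dimension. Let $A$ be a real symmetric $p\times p$ matrix, and let $P_a=u_au_a^\top$ for finitely many vectors $u_a\in\mathbb R^p$. Let $(g_a)$ be i.i.d. standard normal. Let $(s_a)$ be a standard free semicircular family in a von Neumann algebra with tracial state $\varphi$. Throughout, $\tau=p^{-1}\operatorname{tr}$.

**Proposition 1.** *There is a positive measure $\varpi$ on $\mathbb R$, of total mass $(24p)^{-1}\sum_{a,b}(u_a^\top u_b)^4$, such that*
$$\mathrm E\,\tau f\Big(A+\sum_ag_aP_a\Big)-(\tau\otimes\varphi)f\Big(A\otimes1+\sum_aP_a\otimes s_a\Big)=\int f^{(4)}\,d\varpi$$
*for every $f\in C^4(\mathbb R)$ whose fourth derivative has polynomial growth.*

Bandeira, Boedihardjo and van Handel (2023) bound the size of such differences by interpolating between the Gaussian and free models. We use an interpolation of the same kind. The new point is that, for coefficients of rank one, the derivative along it has a sign.

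## 4. Application in reweighting and sketching

Corollary 1 applies to the vectors $\psi(x_i)$ for any measurable map $\psi$ into $\mathbb R^p$. The map may be computed from an independent pilot sample. Spatial signs, truncation, radial weights and linear preconditioners are all of this form. None of them can bring the limiting condition number below $\kappa_c$.

The corollary also gives a sharp constant in random sketching. Let $Q$ have $p$ orthonormal columns, and let $S$ have $n$ i.i.d. rows, whose law may depend on $Q$. Fix $\varepsilon\in(0,1)$. Suppose that all $p$ singular values of $SQ$ lie in $[1-\varepsilon,1+\varepsilon]$, with probability bounded away from zero as $p\to\infty$. Since $SQ$ has i.i.d. rows,
$$\liminf\, n/p\ge\varepsilon^{-2}.$$
Gaussian rows succeed whenever $\lim n/p>\varepsilon^{-2}$. Nelson and Nguyen (2014) obtained the order $p/\varepsilon^2$ for sketches that do not depend on $Q$, without requiring independent rows.

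Batson, Spielman and Srivastava (2012) select and reweight rows deterministically and guarantee the ratio $\kappa_c$. Thus no i.i.d. scheme improves asymptotically on their guarantee, for any input $Q$.

## 5. Proofs

Write $B=B_n$, $u_i=x_i/\sqrt n$ and $u=x/\sqrt n$, so that $B=\sum u_iu_i^\top$. When it exists, put $\Sigma=n\mathrm Euu^\top$. We work along a subsequence on which $\mathrm EF_n\to F$. A perturbation of $B$ with expected rank $o(p)$ does not change $F$.

### 5.1. Reduction to bounded populations

Call a population *bounded by $L$* if $|u|^2\le L$ almost surely and $\|\Sigma\|\le L$.

**Lemma 1.** *Under Assumption (a), an LSD supported in $[0,b]$ is also the LSD of a population bounded by $L=b+1$.*

*Proof.* Let $L_0=b+1/2$, and let $n\varepsilon_n$ be the expected number of eigenvalues of $B$ above $L_0$. Then $\varepsilon_n\to0$. Put $m=\lceil n\sqrt{\varepsilon_n}\rceil+1$. For $i\le m$, let $d_i$ be the distance from $u_i$ to the span of $\{u_j:j\le m,\ j\ne i\}$, and let $J=\{i\le m:d_i^2>L\}$.

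The Gram matrix $\Gamma$ of $(u_i)_{i\in J}$ is invertible, with $(\Gamma^{-1})_{ii}\le d_i^{-2}<1/L$. At most $L_0\operatorname{tr}\Gamma^{-1}\le|J|L_0/L$ of its eigenvalues are at most $L_0$. Hence $\Gamma$, and therefore $B$, has at least $|J|/(2L)$ eigenvalues above $L_0$. It follows that
$$\mathrm P(d_1^2>L)=\mathrm E|J|/m\le2L\sqrt{\varepsilon_n}.$$
By Fubini's theorem, there is a deterministic orthogonal projection $\Pi$, of corank less than $m$, with $\mathrm P(|\Pi u|^2>L)\to0$. Replace $u$ by $\Pi u\,1\{|\Pi u|^2\le L\}$. This perturbs $B$ by expected rank $o(p)$, and now $|u|^2\le L$.

Next fix $M>L$. Let $Q$ be the spectral projection of $\Sigma$ for $(L,M]$, and put $D=QBQ$. Then $\mathrm E\tau D^2\le M^2+LM$. By interlacing, the expected proportion of eigenvalues of $D$ above $L_0$ tends to zero. The Cauchy–Schwarz inequality gives
$$L\,\tau Q\le\mathrm E\tau D\le L_0\,\tau Q+o(1),$$
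so $\tau Q\to0$. The proportion of eigenvalues of $\Sigma$ above $M$ is at most $Ln/(pM)$. Since $M$ is arbitrary, only $o(p)$ eigenvalues of $\Sigma$ exceed $L$. Projecting out their eigenvectors completes the proof. ∎

### 5.2. A key lemma

For a population bounded by $L$, a function $\phi$ of $u$, and a matrix $M$, put
$$\Lambda\phi=n\,\mathrm E\{\phi(u)uu^\top\},\qquad(\Lambda^*M)(u)=u^\top Mu .$$
Let $\|\phi\|_1=\mathrm E|\phi(u)|$ and $\|M\|_1=\tau|M|$. Both maps preserve positivity and uniform boundedness. Moreover,
$$\tau(M\Lambda\phi)=\frac np\,\mathrm E(\phi\,\Lambda^*M),\qquad\|\Lambda\phi\|_1\le\frac{nL}p\|\phi\|_1,\qquad\|\Lambda^*M\|_1\le\frac{pL}n\|M\|_1 .\tag{6}$$
We write $\approx$ when the $\|\cdot\|_1$ distance between two sequences tends to zero. This relation is preserved by $\Lambda$, by $\Lambda^*$, and by multiplication with uniformly bounded sequences.

Let $S_F$ be the support of $F$. Let $\bar B$ be obtained from $B$ by moving each eigenvalue to a nearest point of $S_F$. For $z\notin S_F$, define
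$$Z_z=\mathrm E(\bar B-z)^{-1},\qquad T_z(u)=1-\mathrm E\{u_1^\top(\bar B-z)^{-1}u_1\mid u_1=u\}.$$
These are bounded uniformly in $n$, and $\tau Z_z$ tends to the Stieltjes transform $m_F(z)$.

**Lemma 2.** *Suppose that Assumption (a) holds, that the population is bounded by $L$, and that $S_F$ is bounded. Then, for all $z\in\mathbb C\setminus S_F$,*
$$T_z(1+\Lambda^*Z_z)\approx1,\qquad(\Lambda T_z-z)Z_z\approx I .\tag{7}$$
*Let $\Psi_\lambda(M)=\{\lambda+\Lambda(1/(1+\Lambda^*M))\}^{-1}$. For $\lambda\ge2L$ and any sequence of matrices $M\succeq0$,*
$$\|Z_{-\lambda}-M\|_1\le2\|\Psi_\lambda(M)-M\|_1+o(1).\tag{8}$$

*Proof. Step 1: bounded support excludes large inner products.* We show that
$$\delta_n:=n\,\mathrm E(u_1^\top u_2)^4\to0 .$$
Let $S_F\subset[0,b]$. Expanding the cube gives $\mathrm E\tau B^3\le5L^3$. By uniform integrability,
$$\mathrm E\,u_1^\top(B-b)_+u_1=\frac pn\,\mathrm E\tau\{B(B-b)_+\}\to0 .\tag{9}$$

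Fix $\varepsilon>0$ and put $d=n\,\mathrm P(|u_1^\top u_2|>\varepsilon\mid u_1)$. Since $n\mathrm E\{(u_1^\top u_2)^2\mid u_1\}\le L^2$, we have
$$d\le L^2/\varepsilon^2,\qquad\delta_n\le\varepsilon^2L^2+L^4\,\mathrm Ed .$$
Choose an integer $\ell$ with $\ell\varepsilon^2\ge bL+1$. Given $u_1$, the number of $j\ge2$ with $|u_1^\top u_j|>\varepsilon$ is binomial with parameters $n-1$ and $d/n$. For large $n$, it is at least $\ell$ with conditional probability at least $c_0d^\ell$, where $c_0=c_0(\ell,\varepsilon,L)>0$. On that event,
$$u_1^\top(B-b)_+u_1\ge u_1^\top(B-b)u_1\ge1 .$$
So (9) gives $\mathrm Ed^\ell\to0$, and hence $\limsup\delta_n\le\varepsilon^2L^2$. This proves the claim.

*Step 2: the equations for the ordinary resolvent.* Fix a non-real $z$. Let $R=(B-z)^{-1}$, and let $R_1$ and $R_{1j}$ be the resolvents with the indicated observations removed. Put
$$q=u_1^\top R_1u_1,\qquad\beta=\frac1{1+q}=1-u_1^\top Ru_1,\qquad T(u_1)=\mathrm E(\beta\mid u_1).$$
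These variables are uniformly bounded. The Sherman–Morrison formula gives $|q-u_1^\top R_{1j}u_1|\le C|u_1^\top R_{1j}u_j|^2$. By the Efron–Stein inequality,
$$\mathrm E\operatorname{Var}(q\mid u_1)\le Cn\,\mathrm E|u_1^\top R_{12}u_2|^4 .$$
Let $\mathsf m=\mathrm Eu^{\otimes4}$. For a deterministic real matrix $M$,
$$\mathrm E(u_1^\top Mu_2)^4=\langle\mathsf m,M^{\otimes4}\mathsf m\rangle\le\|M\|^4|\mathsf m|^2=\|M\|^4\delta_n/n .$$
Apply this to the real and imaginary parts of $R_{12}$, which is independent of $(u_1,u_2)$. We obtain $\mathrm E\operatorname{Var}(q\mid u_1)\le C\delta_n\to0$.

If $(\tilde q,\tilde\beta)$ is a conditionally independent copy of $(q,\beta)$ given $u_1$, then $\beta-\tilde\beta=\beta\tilde\beta(\tilde q-q)$. Hence $\mathrm E|\beta-T(u_1)|\to0$ as well.

Now $\mathrm E(q\mid u_1)=\Lambda^*\mathrm ER_1$, and $\mathrm ER_1\approx\mathrm ER$ because $R-R_1$ has rank at most one. So $\beta(1+q)=1$ gives $T(1+\Lambda^*\mathrm ER)\approx1$. Since $u_1^\top R=\beta u_1^\top R_1$,
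$$I+z\mathrm ER=n\,\mathrm E(\beta u_1u_1^\top R_1)=(\Lambda T)\mathrm ER_1+n\,\mathrm E\{(\beta-T)u_1u_1^\top R_1\}.$$
The last term has $\|\cdot\|_1$ norm at most $C\,\mathrm E|\beta-T|$. Thus (7) holds for the pair $(\mathrm ER,T)$.

*Step 3: passage to $\bar B$ and to real points.* For non-real $z$, we have $R-(\bar B-z)^{-1}=h(B)$ with $|h(s)|\le C\min\{1,\operatorname{dist}(s,S_F)\}$. Both $\mathrm E\tau|h|(B)$ and
$$\mathrm Eu_1^\top|h|(B)u_1=\frac pn\,\mathrm E\tau\{B\,|h|(B)\}$$
tend to zero. So $\mathrm ER\approx Z_z$ and $T\approx T_z$, which proves (7) for non-real $z$.

Off $S_F$, the maps $z\mapsto Z_z$ and $z\mapsto T_z$ are locally Lipschitz in the operator and supremum norms, uniformly in $n$. Hence (7) extends to real $z\notin S_F$.

Finally, (7) gives $Z_{-\lambda}\approx\Psi_\lambda(Z_{-\lambda})$. By (6), $\Psi_\lambda$ is $(L/\lambda)^2$-Lipschitz for $\|\cdot\|_1$ on non-negative definite matrices. This proves (8). ∎

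### 5.3. Proofs of Theorem 1 and Corollary 1

The support of $F$ lies in $\{0\}\cup[a,b]$, so by Lemma 1 we may take the population bounded. For $0<\varepsilon<a$, put
$$a_\varepsilon=a-\varepsilon,\qquad b_\varepsilon=b+\varepsilon,\qquad k=\sqrt{b_\varepsilon/a_\varepsilon}.$$

*The inequality for $c\le1$.* Here $S_F\subset[a,b]$. The matrices $Z_-=Z_{a_\varepsilon}$ and $Z_+=-Z_{b_\varepsilon}$ are positive definite. Their inverses $Y_\pm$ have spectra in $[\varepsilon,b_\varepsilon]$. Define two functions of $u$ by
$$s=1+\Lambda^*Z_-\ge1,\qquad r=1/T_{b_\varepsilon}\in(0,1].$$
The equations (7) become
$$r\approx1-\Lambda^*Z_+,\qquad Y_+\approx b_\varepsilon-\Lambda(1/r),\qquad Y_-\approx\Lambda(1/s)-a_\varepsilon .\tag{10}$$
Eliminating the constants, we get
$$Y_++k^2Y_-\approx\Lambda\Big(\frac{k^2}s-\frac1r\Big),\qquad\Lambda^*(Z_++Z_-)\approx s-r .$$

Multiply the first relation by $Z_++Z_-$ and apply $\tau$. The left side becomes $(k+1)^2+D_1$, where
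$$D_1=\tau(Y_+Z_-)+k^2\tau(Y_-Z_+)-2k=\tau\{Z_+(Y_+-kY_-)Z_-(Y_+-kY_-)\}\ge0 .$$
By (6), the right side becomes, up to $o(1)$,
$$\frac1c\,\mathrm E(s-r)\Big(\frac{k^2}s-\frac1r\Big)=\frac{(k-1)^2-D_2}c,\qquad D_2=\mathrm E\frac{(s-kr)^2}{sr}\ge0 .$$
Therefore
$$\lim_{n\to\infty}(cD_1+D_2)=(k-1)^2-c(k+1)^2 .\tag{11}$$
It follows that $(k-1)/(k+1)\ge\sqrt c$. This is impossible for $c=1$. For $c<1$, letting $\varepsilon\downarrow0$ gives $b/a\ge\kappa_c$.

*The equality case.* Rescale so that $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$, and let $k_0=\sqrt{\kappa_c}$. Write $U\sim V$ if
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\|U-V\|_1=0 .$$
By (6), this relation is preserved by $\Lambda$ and $\Lambda^*$. By (11), $D_1\sim0$ and $D_2\sim0$.

Since $D_1\ge b_\varepsilon^{-2}\tau\{(Y_+-kY_-)^2\}$, we have $Y_+\sim kY_-$. Also $\mathrm E\{1/(sr)\}\le\mathrm E(s/r)\le D_2+2k$. The Cauchy–Schwarz inequality gives
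$$\mathrm E|1/r-k/s|\le\{D_2(D_2+2k)\}^{1/2},$$
so $1/r\sim k/s$. Applying $\Lambda$ and using (10), we find $b_\varepsilon-Y_+\sim k(Y_-+a_\varepsilon)$. These two linear relations between $Y_+$ and $Y_-$ yield
$$Y_\pm\sim y_\pm I,\qquad y_\pm=\sqrt c\,(1\pm\sqrt c).$$

We next invert this relation. For fixed $n$, the matrices $Y_\pm$ decrease as $\varepsilon$ decreases. So, for $\varepsilon'<\varepsilon$,
$$\tau\{(y_\pm-Y_\pm(\varepsilon))_+\}\le\|Y_\pm(\varepsilon')-y_\pm\|_1 .$$
Letting $n\to\infty$ and then $\varepsilon'\downarrow0$ shows that the left side tends to zero for each fixed $\varepsilon$. Since $Y_\pm\succeq\varepsilon$,
$$\|Z_\pm-1/y_\pm\|_1\le y_\pm^{-2}\|Y_\pm-y_\pm\|_1+o(1).$$
Thus $Z_\pm\sim I/y_\pm$, and consequently
$$s\sim1+|u|^2/y_-,\qquad r\sim1-|u|^2/y_+ .$$

Now $\mathrm E|s-kr|\le(D_2\,\mathrm Es)^{1/2}$, so $s\sim k_0r$. This says that $|u|^2\approx y_-(k_0-1)/2=c$. Hence $1/s\sim1-\sqrt c$, and the last relation in (10) gives $\Sigma\approx I$.

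Let $m$ be the Stieltjes transform of the MP law at $-\lambda$. Then
$$\Psi_\lambda(mI)\approx\{\lambda+1/(1+cm)\}^{-1}I=mI .$$
By (8), $m_F(-\lambda)=m$ for all $\lambda\ge2L$. So $F$ is the MP law.

*The inequality for $c>1$.* The roles of matrices and functions are now exchanged. The mean ESD of the Gram matrix $\Gamma=(u_i^\top u_j)$ converges to a law supported in $[a,b]$. Let $\bar\Gamma$ be obtained by moving its eigenvalues to their nearest points in $[a,b]$, and put
$$g_z(u)=\mathrm E\{[(\bar\Gamma-z)^{-1}]_{11}\mid u_1=u\}.$$
We have $1-u_1^\top Ru_1=-z[(\Gamma-z)^{-1}]_{11}$. The argument of Step 3 therefore shows that $T_z\approx-zg_z$ for $z\notin\{0\}\cup[a,b]$.

The functions $g_-=g_{a_\varepsilon}$ and $g_+=-g_{b_\varepsilon}$ take values in $[1/b_\varepsilon,1/\varepsilon]$. The matrices $\mathsf s=I+\Lambda g_-$ and $\mathsf r=(-b_\varepsilon Z_{b_\varepsilon})^{-1}$ are positive definite, bounded, and have bounded inverses. The equations (7) become
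$$\mathsf r\approx I-\Lambda g_+,\qquad1/g_+\approx b_\varepsilon-\Lambda^*\mathsf r^{-1},\qquad1/g_-\approx\Lambda^*\mathsf s^{-1}-a_\varepsilon .$$
As before,
$$(k+1)^2\le\mathrm E(g_++g_-)\Big(\frac1{g_+}+\frac{k^2}{g_-}\Big)=c\,\tau\{(\mathsf s-\mathsf r)(k^2\mathsf s^{-1}-\mathsf r^{-1})\}+o(1)\le c(k-1)^2+o(1).$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $b/a\ge\kappa_c$. ∎

*Proof of Corollary 1.* Suppose that the statement fails. Then, along a subsequence, there are populations and numbers $\gamma_n\to0$ for which the event has probability greater than $e^{-\gamma_nn}$. Choose $\varepsilon_n\to0$ so slowly that the right side of (2) is less than $e^{-\gamma_nn}$. Some sample then belongs to the event and also satisfies $\sup|F_n-\mathrm EF_n|\le2\varepsilon_n$.

Hence there are deterministic $a_n>0$ with $\mathrm EF_n([a_n,\kappa a_n])\to\min(1,1/c)$. The remaining mass is asymptotically at the origin. Divide $x$ by $\sqrt{a_n}$ and pass to a further subsequence. This gives an LSD with $F([1,\kappa])=\min(1,1/c)$, contrary to Theorem 1. ∎

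### 5.4. Proof of Theorem 2

Take the population bounded. Fix $z=x+\mathrm i\eta$ with $\eta>0$, and write $Z=Z_z$ and $W=1+\Lambda^*Z$. The matrix $\operatorname{Im}Z$ is bounded below by a positive constant, so $Z^{-1}$ is bounded. By (7), $zI\approx\Lambda T_z-Z^{-1}$. Multiply by $\operatorname{Im}Z$ and apply $\tau$. Using (6) and $T_zW\approx1$, we get
$$z\,\tau(\operatorname{Im}Z)=\frac1c\,\mathrm E\frac{\operatorname{Im}W}W-\tau(Z^{-1}\operatorname{Im}Z)+o(1).$$

Let $\mathbb D$ be the closed disc with centre $-\mathrm i/2$ and radius $1/2$. The variable $\operatorname{Im}W/W$ lies on its boundary. Also
$$\tau(Z^{-1}\operatorname{Im}Z)=\tau\{(H+\mathrm i)^{-1}\},\qquad H=(\operatorname{Im}Z)^{-1/2}(\operatorname{Re}Z)(\operatorname{Im}Z)^{-1/2}.$$
This number lies in $\mathbb D$ because $H$ is real symmetric.

Put $y=\operatorname{Im}m_F(z)$. We have shown that $zy\in c^{-1}\mathbb D-\mathbb D$. That set is the disc with centre $-\mathrm i(1/c-1)/2$ and radius $(1/c+1)/2$. Equivalently,
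$$c|z|^2y^2+(1-c)\eta y\le1 .$$
So $y$ is locally bounded near $(0,\infty)$, and $\limsup_{\eta\downarrow0}xy\le c^{-1/2}$. Stieltjes inversion completes the proof. ∎

### 5.5. Proof of Theorem 3

Take the population bounded by $L$. Fix an integer $m$. For $j\le m$, put $\zeta_j=2(L+1)+1/j$ and $Z_j=Z_{-\zeta_j}$.

The functions $\Lambda^*Z_j$ take values in $[0,1]$. Partition the range of $u$ into at most $m^m$ cells, on each of which all these functions vary by at most $1/m$. Pass to a subsequence along which the cell probabilities converge. Merge the cells whose probabilities tend to zero into one of the others. Let $\alpha_1,\dots,\alpha_K$ be the resulting probabilities, and put
$$\Sigma_k=\mathrm E(xx^\top\mid\text{cell }k),\qquad q_{jk}=\operatorname{tr}(\Sigma_kZ_j)/n=\mathrm E(\Lambda^*Z_j\mid\text{cell }k).$$
Then $\|\Sigma_k\|\le L/\alpha_k$, $\operatorname{tr}\Sigma_k\le nL$ and $\sum\alpha_k\Sigma_k=\Sigma$. By (6),
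$$\Big\|\Lambda\Big(\frac1{1+\Lambda^*Z_j}\Big)-\sum_k\frac{\alpha_k\Sigma_k}{1+q_{jk}}\Big\|_1\le\frac L{cm}+o(1).\tag{12}$$

Consider the normal mixture $\sum\alpha_kN(0,\Sigma_k)$, and mark its quantities with a tilde. Given the labels, its sample covariance matrix is a sum of $K$ Wishart matrices, and its norm is bounded with probability tending to one. Along a further subsequence it therefore has an LSD $\tilde F_m$ with bounded support and mean at most $L$. Setting $\tilde u$ to zero on the exponentially unlikely event $|\tilde u|^2>L+1$ makes this population bounded by $L+1$ and does not change its LSD.

In component $k$, the quadratic form $\tilde u^\top Z_j\tilde u$ concentrates at $q_{jk}$. So (12) holds for the mixture with $o(1)$ on the right side. Together with $\Psi_{\zeta_j}(Z_j)\approx Z_j$, this gives
$$\|\tilde\Psi_{\zeta_j}(Z_j)-Z_j\|_1\le\frac L{cm}+o(1).$$
By (8), the Stieltjes transforms of $\tilde F_m$ and $F$ differ by at most $2L/(cm)$ at $-\zeta_1,\dots,-\zeta_m$. The laws $\tilde F_m$ are tight, and the points $-\zeta_j$ accumulate outside $[0,\infty)$. Hence $\tilde F_m\to F$ as $m\to\infty$. ∎

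### 5.6. Proof of Theorem 4

**Lemma 3.** *Let $f\in C^2(\mathbb R)$ have a convex second derivative. For a real symmetric matrix $A$, a unit vector $v$ and $\rho\ge0$,*
$$\operatorname{tr}f(A+\rho vv^\top)-\operatorname{tr}f(A)\le v^\top\{f(A+\rho I)-f(A)\}v .$$

*Proof.* The left side equals $\int_0^\rho v^\top f'(A+svv^\top)v\,ds$, and the right side equals $\int_0^\rho v^\top f'(A+sI)v\,ds$. Fix $s$ and put $A_\theta=A+\theta vv^\top+(s-\theta)I$. Let $\mu_\theta$ be the spectral measure of $A_\theta$ at $v$. The Daleckii–Krein formula gives
$$\frac d{d\theta}\,v^\top f'(A_\theta)v=\iint\Big\{\frac{f'(x)-f'(y)}{x-y}-\frac{f''(x)+f''(y)}2\Big\}\,d\mu_\theta(x)\,d\mu_\theta(y).$$
The integrand is non-positive because $f''$ is convex. Comparing $\theta=s$ with $\theta=0$ proves the lemma. ∎

*Part 1).* Write $u=\sqrt\rho\,v$, with $\rho=(p/n)w^2$ and $|v|=1$. Then $\mathrm E(vv^\top\mid\rho)=I/p$. For $0\le t\le1$, let $B(t)$ be the compound Poisson process with rate $n$ and jumps $\rho vv^\top$. Let $Y(t)$ be the scalar compound Poisson process with rate $n/p$ and jumps $\rho$.

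Take $f$ as in Lemma 3, with $f''$ of polynomial growth, and put $f_t(x)=\mathrm Ef(x+Y(1-t))$. Each $f_t''$ is convex. By Lemma 3,
$$\frac d{dt}\mathrm E\tau f_t(B(t))=\frac np\,\mathrm E\Big[\operatorname{tr}f_t(B(t)+\rho vv^\top)-\operatorname{tr}f_t(B(t))-\tau\{f_t(B(t)+\rho I)-f_t(B(t))\}\Big]\le0 .$$
Hence, for every $n$ and $p$,
$$\mathrm E\tau f(B(1))\le\mathrm Ef(Y(1)).\tag{13}$$

We can couple $B(1)$ and $B$ so that their difference has expected rank at most $\sqrt n$. Also $Y(1)$ converges to $P^{c,G}$ with all its moments. The choice $f=x^4$ in (13) gives uniform integrability of functions of cubic growth. We may therefore pass to the limit for $f=\pm x^j$ with $j\le3$, and for $f=(x-s)_+^3$ and $f=(s-x)_+^3$.

The first of these choices shows that $F$ and $P^{c,G}$ have the same first three moments. The same applies to $F^{c,G}$, which is itself an LSD under Assumption (b). For general $f$, Taylor's formula reads
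$$f(x)=\text{a cubic}+\frac16\int_{s>1}(x-s)_+^3f^{(4)}(s)\,ds+\frac16\int_{s<1}(s-x)_+^3f^{(4)}(s)\,ds .\tag{14}$$
Tonelli's theorem now gives (4).

*Part 2).* Take $z=-\lambda<0$ and use the notation of Step 2 in Section 5.2. Then
$$1-\lambda\,\mathrm E\tau R=\frac np\,\mathrm E\frac q{1+q},\qquad\mathrm E(q\mid w_1)=\frac pn\,w_1^2\,\mathrm E\tau R_1 .$$
By Jensen's inequality, $m=m_F(-\lambda)$ satisfies
$$1\le\lambda m+\int\frac{tm}{1+ctm}\,dG(t).$$
The right side is strictly increasing in $m$, and by (1) it equals one at $m_{F^{c,G}}(-\lambda)$. This proves the claim for $f=1/(x+\lambda)$. Monotone convergence extends it to $\lambda=0$.

Under (5),
$$f(x)=\text{a cubic}+\frac1{24}\int\frac{(x-1)^4}{(1+\lambda)^4(x+\lambda)}\,d\nu(\lambda).$$
The integrand is non-negative and differs from $1/(x+\lambda)$ by a cubic. The claim follows from Tonelli's theorem and the equality of the first three moments.

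*Part 3).* The population is bounded. For $m=m_{F^{c,G}}(-\lambda)$, Assumption (b) and (1) give $\Psi_\lambda(mI)\approx mI$. If $S_F$ is bounded, (8) shows that $m_F(-\lambda)=m$ for all large $\lambda$. ∎

### 5.7. Proof of Proposition 1

Put $S=\sum P_a\otimes s_a$. For $t\in(0,1]$ and large $|z|$, let
$$\mathbf A=A\otimes1+\sqrt t\,S,\qquad\mathbf R=(z-\mathbf A)^{-1},\qquad R=(\mathrm{id}\otimes\varphi)\mathbf R .$$
We use the matrix Dyson equation (Haagerup and Thorbjørnsen 2005),
$$R^{-1}=z-A-t\sum_aP_aRP_a .\tag{15}$$
Let $\partial_a$ denote differentiation with respect to $A$ in the direction $P_a$. Writing $P_a$ also for $P_a\otimes1$, put
$$r_{ab}=u_a^\top Ru_b,\qquad h_{ab}=\partial_br_{aa}=(\operatorname{tr}\otimes\varphi)(P_a\mathbf RP_b\mathbf R)=h_{ba}.$$
Differentiating (15) gives $\partial_aR=R(P_a+t\sum_bh_{ab}P_b)R$. Hence
$$h_{aa}-r_{aa}^2=t\sum_br_{ab}r_{ba}h_{ab}.\tag{16}$$
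Equation (15) also gives
$$\sqrt t\,(\operatorname{tr}\otimes\varphi)(S\mathbf R)=\operatorname{tr}\{(z-A)R-I\}=t\sum_ar_{aa}^2 .$$

Let $f$ be a polynomial, and put $U(A,t)=(\operatorname{tr}\otimes\varphi)f(\mathbf A)$. This is a polynomial in $(A,t)$. By Cauchy's formula on a large circle,
$$\partial_a^2U=\frac1{2\pi\mathrm i}\oint f'(z)\,h_{aa}\,dz,\qquad\partial_tU=\frac12\cdot\frac1{2\pi\mathrm i}\oint f'(z)\sum_ar_{aa}^2\,dz .$$
Together with (16), this yields
$$\frac12\sum_a\partial_a^2U-\partial_tU=\frac t2\cdot\frac1{2\pi\mathrm i}\oint f'(z)\sum_{a,b}r_{ab}r_{ba}h_{ab}\,dz .\tag{17}$$

Let $\mathbf E$ be the spectral resolution of $\mathbf A$. Define complex measures on $\mathbb R$ and $\mathbb R^2$ by
$$\mu_{ab}(J)=u_a^\top(\mathrm{id}\otimes\varphi)(\mathbf E(J))\,u_b,\qquad\nu_{ab}(J\times J')=(\operatorname{tr}\otimes\varphi)\{P_a\mathbf E(J)P_b\mathbf E(J')\}.$$
The second is a measure because left and right multiplication by $\mathbf A$ are commuting self-adjoint operators on $L^2(\operatorname{tr}\otimes\varphi)$.

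As matrices indexed by $(a,b)$, both $\mu_{ab}(J)$ and $\mu_{ba}(J)$ are non-negative definite. So is $\nu_{ab}(J\times J')$, which is the Gram matrix of the elements $\mathbf E(J)P_a\mathbf E(J')$. By the Schur product theorem,
$$\Omega=\sum_{a,b}\mu_{ab}\otimes\mu_{ba}\otimes\nu_{ab}$$
is non-negative on rectangles. It is therefore a positive measure on $\mathbb R^4$. Its mass is $\sum_{a,b}(u_a^\top u_b)^4$, and
$$\sum_{a,b}r_{ab}r_{ba}h_{ab}=\int\prod_{j=1}^4(z-y_j)^{-1}\,d\Omega(y).$$
By the Hermite–Genocchi formula for divided differences, (17) equals
$$\frac t{12}\int\mathrm E_\theta\,f^{(4)}\Big(\sum_{j=1}^4\theta_jy_j\Big)\,d\Omega(y),\tag{18}$$
where $\theta$ is uniformly distributed on the probability simplex in $\mathbb R^4$.

Let $X=\sum g_aP_a$. Gaussian integration by parts gives
$$\frac d{ds}\,\mathrm EU(A+\sqrt sX,\,1-s)=\mathrm E\Big(\frac12\sum_a\partial_a^2U-\partial_tU\Big)(A+\sqrt sX,\,1-s).$$
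Insert (18), integrate over $s\in[0,1]$, and divide by $p$. This proves the proposition for polynomials, with a positive measure $\varpi$ of the stated mass.

All the spectra involved are bounded by $\|A\|+\|X\|+\|S\|$, so the three measures in the identity have Gaussian tails. The identity extends to $f=e^{\mathrm i\xi x}$ by power series, and to Schwartz functions by Fourier inversion. The stated class follows by cutting off and mollifying. ∎

### 5.8. Proof of Theorem 5

Let $B(t)$ and $Y(t)$ be as in Section 5.6. Put $\epsilon=\sqrt{p/(n\gamma_2)}$ and
$$W(t)=\sqrt{n/(p\gamma_2)}\,\{B(t)-t\gamma_1I\}.$$
This is a compensated compound Poisson process with rate $n$ and jumps $\epsilon w^2vv^\top$.

Under the natural coupling, $W(1)$ differs from the matrix in the theorem by a sum of $|M-n|$ jumps, where $M$ is Poisson with mean $n$. The expected normalized trace of the square of this sum is at most
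$$\epsilon^2\big(n\gamma_1^2/p^2+\sqrt n\,\gamma_2/p\big)\to0 .$$
By the Hoffman–Wielandt inequality, we may work with $W(1)$.

The standardized variable $Y(1)$ converges to $N(0,1)$ with all its moments. As in Section 5.6, relations (13) and (14) give tightness and the upper bound. They also show that the first three moments of $F$ are $0$, $1$ and $0$.

For the lower bound, Carathéodory's theorem provides finitely many vectors $u_a$ with
$$\sum_au_a^{\otimes4}=\frac p{\gamma_2}\,\mathrm E(w^4v^{\otimes4}).$$
Assumption (b) implies $\sum_aP_a^2=I$. By (15) with $A=0$, the element $S=\sum P_a\otimes s_a$ has the standard semicircle law.

Let $X=\sum g_aP_a$ be independent of $W$, and put $\Phi(A)=\tau\{(A-z)^{-1}\}$ for a non-real $z$. Differentiate $\mathrm E\Phi(W(t)+\sqrt{1-t}\,X)$ in $t$. The second-order terms cancel by the choice of the $u_a$. The third derivative of $\Phi$ in the direction $vv^\top$ is at most $6/(p|\operatorname{Im}z|^4)$ in modulus. Hence
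$$|\mathrm E\Phi(W(1))-\mathrm E\Phi(X)|\le\frac{n\epsilon^3\gamma_3}{p|\operatorname{Im}z|^4}=O\big(\sqrt{p/n}\big).$$
So the mean ESD of $X$ also converges to $F$. Moreover,
$$\mathrm E\tau X^4=2+\frac1p\sum_{a,b}(u_a^\top u_b)^4\le2+\tau\Big\{\Big(\sum_aP_a^2\Big)^2\Big\}=3 ,$$
which gives uniform integrability of functions of cubic growth.

Apply Proposition 1 to mollifications of $(x-s)_+^3$ and $(s-x)_+^3$, and pass to the limit. Formula (14) then gives the lower bound for every $f$ with $f^{(4)}\ge0$.

It remains to check that the bounds are attained. For the first population in (3), the mass of $\varpi$ is $p\,\mathrm E(v_1^\top v_2)^4/24=O(1/p)$, so $F$ is the semicircle law. For the second, $W(1)$ is diagonal, and its diagonal entries are distributed as the standardized $Y(1)$. So $F$ is the normal law. ∎

## References

Abért, M., Glasner, Y. and Virág, B. (2016). The measurable Kesten theorem. *Ann. Probab.* 44.

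Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Benaych-Georges, F. and Cabanal-Duvillard, T. (2012). Marčenko–Pastur theorem and Bercovici–Pata bijections for heavy-tailed or localized vectors. *ALEA* 9.

Benaych-Georges, F. and Couillet, R. (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.* 20.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

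El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

Heinävaara, O. Convolution comparison measures. Preprint.

Li, W. and Yao, J. (2017). On structure testing for component covariance matrices of a high-dimensional mixture. arXiv:1705.04784.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.

Mourtada, J. (2020). *Contributions to statistical learning: density estimation, expert aggregation and random forests.* Ph.D. thesis, Institut Polytechnique de Paris.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

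Nelson, J. and Nguyen, H. L. (2014). Lower bounds for oblivious subspace embeddings. *Proc. ICALP*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Xie, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* 21. arXiv:1511.02711.
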